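\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\LL}{\mathcal L}
\newcommand{\Uc}{\mathcal U_{\mathrm c}}
\newcommand{\Ua}{\mathcal U_{\mathrm a}}
\newcommand{\Rc}{\mathcal R_{\mathrm c}}
\newcommand{\Ra}{\mathcal R_{\mathrm a}}
\newcommand{\TV}{\mathrm{TV}}

\title{Equilibrium Placement Beyond the Transmission Barrier:\\
Exact Reachable Sets for Removal in Age-Structured Branching Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

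\begin{document}
\maketitle

\begin{abstract}
Culling changes the rate at which an age-structured branching population dies out, and with it the law of the population conditioned on survival. Arezki and Zemouche proved that inputs admitting a Foster--Lyapunov certificate have decay rate below an explicit ceiling $\Lambda+\nu^\star$, but left open which inputs admit one. We determine the reachable rates exactly, with and without a certificate. The natural hazard is assumed bounded, continuous, positive at positive ages and bounded away from zero at large ages. First, we give a necessary and sufficient condition for certifiability. Under their hypotheses, the certifiable rates fill the whole interval from the uncontrolled rate up to the ceiling. Second, if the offspring law has a moment of order $\alpha\in(1,2]$, we characterise the subcritical inputs whose Yaglom limit exists and attracts exponentially. Every positive rate above the uncontrolled one is produced by such an input, so the ceiling belongs to the certificate and not to the actuator. Third, under the same moment condition, each such rate can be placed by integral feedback from an $N$-particle Fleming--Viot system, for a suitable input shape and a gain interval of subcritical inputs. With loop gain $k$, the asymptotic mean error is $O(k+N^{1-\alpha})$, both for the rate and for the conditioned law in total variation. The uncontrolled population may be supercritical.
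\end{abstract}

\noindent\textbf{Keywords:} Age-structured populations, equilibrium placement, Foster--Lyapunov certificates, output feedback, quasi-stationary distributions, reachable sets.

\section{Introduction}
A subcritical branching population is bound to disappear, and what is seen after a long time is its law conditioned on survival. The limit of this law, when there is one, is the Yaglom limit \cite{athreya,jagers}. Arezki and Zemouche \cite{az} treat it as an operating point, to be moved by removing individuals at an age-dependent rate $u$. Their regulated output is its decay rate $\lambda_0(u)$, and their sensor is the Fleming--Viot particle system studied in \cite{agz}.

Their main theorem is a ceiling on this output. A Foster--Lyapunov certificate forces the killing rate below a transmission barrier $\Lambda$, and under that constraint the supremum of $\lambda_0(u)$ is $\Lambda+\nu^\star$, with $\nu^\star\le0$ explicit. This leaves two questions. The constraint is shown to be sufficient only for removal proportional to the natural hazard, so the ceiling is only an upper bound on certifiable performance. Moreover, for inputs violating the constraint, \cite{az} does not decide whether there is an equilibrium, or whether feedback can place it. We address both questions for the same actuator, sensor and type of feedback law.

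Three bodies of work are close to ours. The first is the classical theory of age-dependent branching. It gives a Yaglom theorem for the population size when a Malthusian parameter exists \cite{athreya,jagers}, and shows that the limit may degenerate or fail otherwise \cite{cnw,kw}. Exponential convergence of the whole age configuration is proved in \cite{agz}, for uncontrolled processes below the barrier. The second is the particle approximation of quasi-stationary laws. The certificate of \cite{az} comes from the criterion of \cite{cv}; Galton--Watson processes are treated in \cite{afgj}; recent time-uniform error bounds include \cite{jr,dgj}. These results concern dynamics fixed in advance, whereas here the particles change their own dynamics through the controller. The third is the control of age-structured equations, where the logarithm of the total reproductive value is a known coordinate \cite{kk}. We combine it with the perturbed-state method of stochastic approximation \cite{ky}.

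Our contributions are as follows. All use the hazard assumption (A1) below, and all but the first use an offspring moment of order $\alpha\in(1,2]$. We characterise the certifiable inputs and their rates (Theorems~\ref{thm:cert} and~\ref{thm:reach}(i)), which settles the sufficiency problem of \cite{az} and covers supercritical plants. We find the exact condition for a subcritical input to have an exponentially attractive equilibrium, with an explicit contraction rate (Theorem~\ref{thm:threshold}). We deduce that the decay rates of such equilibria have no ceiling (Theorem~\ref{thm:reach}(ii)). Under the hypotheses of \cite{az}, their inclusion $\Rc\subseteq[\lambda_0(0),\Lambda+\nu^\star)$ is thus replaced by
\[
\Rc=[\lambda_0(0),\Lambda+\nu^\star),\qquad \Ra=[\lambda_0(0),\infty),
\]
where $\Rc$ and $\Ra$ are the rates of the certifiable and of the exponentially attractive equilibria. Finally, we bound the placement error of the coupled particle--gain system, on any gain interval of subcritical inputs whose decay rate stays below the large-age mortality (Theorem~\ref{thm:loop}). This reaches targets arbitrarily far above $\Lambda$, and it needs no assumption on the estimation error.

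\section{Preliminaries and problem formulation}
We follow the notation of \cite{az} where possible. The letter $C$ denotes a finite constant that may change from line to line.

\subsection{The controlled population}
An \emph{input} is a bounded Borel function $u:\R_+\to\R_+$. An individual of age $a$ dies at rate $\mu(a)$ and is then replaced by $\xi$ newborns, where $\PP(\xi=n)=p_n$ and $m=\E\xi$. It is also removed, without offspring, at rate $u(a)$. Individuals behave independently.

The state $\eta_t$ is the point measure of the ages. Let $E$ be the set of non-zero finite point measures on $\R_+$, with the narrow topology. Write $Z(\eta)=\langle\eta,1\rangle$ and $Z_t=Z(\eta_t)$, and let $\tau$ be the extinction time. Functions on $E$ are extended by $F(0)=0$, and $P_tF(\eta)=\E_\eta F(\eta_t)$. The extended generator, in the local martingale sense \cite{davis}, is
\[
\LL_uF(\eta)=\partial F(\eta)+\int\Big\{\mu(a)\,\E\big[F(\eta-\delta_a+\xi\delta_0)-F(\eta)\big]
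+u(a)\big[F(\eta-\delta_a)-F(\eta)\big]\Big\}\eta(da),
\]
where $\partial$ is the derivative along ageing. The killing rate is $\kappa_u(\delta_a)=p_0\mu(a)+u(a)$ on singletons and zero elsewhere; we put $K_u=\sup\kappa_u$. Suppressing the jump to $0$ gives a process $X_u$ on $E$, with generator $\LL_{X_u}F=\LL_uF+\kappa_uF$.

\subsection{Assumptions and earlier results}
Let $\mu^*=\sup\mu$, $\mu_\infty=\liminf_{a\to\infty}\mu(a)$ and $\bar G(a)=\exp(-\int_0^a\mu)$. Assumption (A1) is in force throughout, and (A2) only where stated.
\begin{itemize}
\item[(A1)] $\mu$ is continuous on $\R_+$ and positive on $(0,\infty)$, $0<\mu_\infty\le\mu^*<\infty$, and $0<m<\infty$.
\item[(A2)] $\E\xi^\alpha<\infty$ for a given $\alpha\in(1,2]$.
\end{itemize}
We also set $\alpha^\star=\sup\{\beta\ge1:\E\xi^\beta<\infty\}\in[1,\infty]$.

For an input $u$, let $S(a)=\exp(-\int_0^a(\mu+u))$ and $S_a(s)=S(a+s)/S(a)$. Define
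\[
\Psi_u(\lambda)=m\int_0^\infty e^{\lambda a}\mu(a)S(a)\,da,\qquad
\sigma(u)=\liminf_{a\to\infty}\frac1a\int_0^a(\mu+u),\qquad
\Theta(u)=\Psi_u(\sigma(u)),
\]
the value $+\infty$ being allowed for $\Psi_u$ and $\Theta$. On $(-\infty,\sigma(u))$ the function $\Psi_u$ is finite and continuous, and it increases strictly from $0$ to $\Theta(u)$. When $\Theta(u)>1$, we write $\lambda_0(u)<\sigma(u)$ for the root of $\Psi_u=1$.

We call $u$ \emph{subcritical} if $\Psi_u(0)<1$. We call it \emph{regular} if $\Theta(u)>1$ and
\[
\lambda_0(u)<q_\infty(u):=\liminf_{a\to\infty}(\mu+u)(a).
\]
Note that $\mu_\infty\le q_\infty(u)\le\sigma(u)$. Also, $\sup_se^{\theta s}S_a(s)$ is finite for each $a$ when $\theta<\sigma(u)$, and
\begin{equation}\label{eq:unif}
\sup_{a,s\ge0}e^{\theta s}S_a(s)<\infty\qquad\text{when }\theta<q_\infty(u).
\end{equation}

The barrier of \cite{az} is $\Lambda=(1-p_0)\mu_\infty$, and $\nu^\star$ is defined by
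\begin{equation}\label{eq:nustar}
m\int_0^\infty e^{\nu^\star a}\mu(a)\bar G(a)^{1-p_0}\,da=1 .
\end{equation}
This root exists and is non-positive, because the left side equals $m/(1-p_0)\ge1$ at exponent zero. We abbreviate by (H) the full set of hypotheses (H1)--(H6) of \cite{az}. They amount to (A1), $m<1$, $p_1>0$, $p_0\mu^*<\Lambda$ and $\alpha^\star\lambda_0(0)>\Lambda$, and they imply (A2) for some $\alpha$.

\begin{definition}[Certificate {\cite[Def.~1]{az}}]\label{def:cert}
A certificate for $u$ consists of a function $V\ge0$ in the extended domain of $\LL_{X_u}$ and constants $\lambda_1>K_u$, $C_V<\infty$, such that
\[
\LL_{X_u}V\le-\lambda_1V+C_V\quad\text{on }E .
\]
In addition, the sublevel sets of $V$ must be relatively compact, $B_V=\sum_{n\ge1}p_nV(n\delta_0)$ must be finite, and $W(a)=V(\delta_a)$ must be $C^1$ and non-decreasing for large $a$.
\end{definition}
A subset of $E$ is relatively compact exactly when sizes and ages are bounded on it.

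\begin{fact}[{\cite[Thm.~1]{az}}]\label{fact:barrier}
If $u$ has a certificate, then $K_u<\lambda_1\le\Lambda$.
\end{fact}
This is stated in \cite{az} for $m<1$, but the argument does not use that restriction. Indeed, on singletons the drift inequality gives $[\lambda_1-(1-p_0)\mu(a)]W(a)\le C_V$ for large $a$, while $W(a)\to\infty$.

\begin{fact}[{\cite[Thm.~2]{az}}]\label{fact:sup}
Suppose $m<1$ and $p_0\mu^*<\Lambda$. The supremum of $\lambda_0(u)$ over $\mathcal U=\{u:K_u<\Lambda\}$ is $\Lambda+\nu^\star$, and it is not attained.
\end{fact}

\subsection{Control problem}
Let $\Uc$ be the class of inputs that have a certificate. Let $\Ua$ be the class of subcritical inputs for which there are a probability measure $\nu_Y(u)$ on $E$ and $\gamma>0$ with
\begin{equation}\label{eq:attr}
\big\|\PP_\eta(\eta_t\in\cdot\mid\tau>t)-\nu_Y(u)\big\|_{\TV}=O(e^{-\gamma t})\qquad\text{for every }\eta\in E .
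\end{equation}
We shall see that $\Uc\subseteq\Ua$, and that under (A2) the decay rate of $\nu_Y(u)$ is $\lambda_0(u)$. The problem has two parts:
\begin{itemize}
\item[(i)] identify the two classes and the reachable sets $\Rc=\lambda_0(\Uc)$ and $\Ra=\lambda_0(\Ua)$;
\item[(ii)] steer the conditioned law to an equilibrium with prescribed rate $\lambda^\star$, measuring only the mean killing rate of a particle system.
\end{itemize}

\section{Main results: attractive inputs, certifiable inputs and reachable rates}
We begin with two lemmas. The first constructs the reproductive value for a general input.

\begin{lemma}\label{lem:v}
Suppose $\Theta(u)>1$ and let $\lambda=\lambda_0(u)$. Put
\[
\chi_a(s)=me^{\lambda s}\mu(a+s)S_a(s),\qquad v(a)=\int_0^\infty\chi_a(s)\,ds,\qquad h(\eta)=\langle\eta,v\rangle .
\]
\begin{itemize}
\item[(i)] We have $v(0)=1$, $\inf v>0$, $\LL_uh=-\lambda h$ and $\PP_\eta(\tau>t)\le Ch(\eta)e^{-\lambda t}$.
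\item[(ii)] If $u$ is regular, then $v$ is bounded. If moreover $\beta>1$ and $\E\xi^\beta<\infty$, then
\begin{equation}\label{eq:drift}
\LL_uh^\beta\le-\beta\lambda h^\beta+Ch^{\max(1,\beta-1)} .
\end{equation}
\end{itemize}
Furthermore, every input with $K_u<\mu_\infty$ is regular and satisfies
\begin{equation}\label{eq:K}
\lambda_0(u)\le K_u+\nu^\star .
\end{equation}
\end{lemma}
\begin{proof}
(i) Since $v(a)=e^{-\lambda a}S(a)^{-1}\int_a^\infty\chi_0$, the function $v$ is locally Lipschitz and $v(0)=1$. Almost everywhere, $v'=(\mu+u-\lambda)v-m\mu$. We take the right side as the version of $v'$, which gives $\LL_uh=-\lambda h$ everywhere. Restricting the integral defining $v$ to $s\in[1,2]$ shows that $\inf v>0$, because $\inf_{[1,\infty)}\mu>0$ and $\mu+u$ is bounded. The non-negative local martingale $e^{\lambda t}h(\eta_t)$ is a supermartingale, and the survival bound follows from Markov's inequality.

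(ii) Boundedness follows from \eqref{eq:unif}. The jumps $y$ of $h$ are $\xi-v(a)$ or $-v(a)$, and their total rate is at most $CZ\le Ch$. For $x,x+y\ge0$, the remainder $(x+y)^\beta-x^\beta-\beta x^{\beta-1}y$ is at most $C|y|^\beta$ if $\beta\le2$, and at most $C(x^{\beta-2}y^2+|y|^\beta)$ if $\beta>2$. The first-order terms add up to $\beta h^{\beta-1}\LL_uh$, which proves \eqref{eq:drift}.

For the last assertion we use the comparison of \cite{az}, with $K_u$ in place of $\Lambda$. From $u\le K_u-p_0\mu$ we get $S(a)\ge e^{-K_ua}\bar G(a)^{1-p_0}$, hence $\Psi_u(K_u+\nu^\star)\ge1$. It remains to note that $K_u+\nu^\star<\mu_\infty\le q_\infty(u)\le\sigma(u)$.
\end{proof}

The second lemma converts first moments into probabilities. It does not require $\Psi_u=1$ to have a root.

\begin{lemma}\label{lem:mean}
Assume {\rm(A2)}, let $u$ be subcritical, and fix $\eta\in E$.
\begin{itemize}
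\item[(i)] If $\theta<\sigma(u)$ and $\Psi_u(\theta)<1$, then $\E_\eta Z_t=O(e^{-\theta t})$.
\item[(ii)] For each $\epsilon>0$ there is $\epsilon'>0$ such that, for all $t$ and all events $B$,
\[
\E_\eta[Z_t\one_B]\ge\epsilon\,\E_\eta Z_t\quad\Longrightarrow\quad\PP_\eta(B)\ge\epsilon'\,\E_\eta Z_t .
\]
\end{itemize}
\end{lemma}
\begin{proof}
The mean $M_t(a)=\E_{\delta_a}Z_t$ is at most $e^{m\mu^*t}$ and satisfies
\begin{equation}\label{eq:mean}
M_t(a)=S_a(t)+m\int_0^t\mu(a+s)S_a(s)M_{t-s}(0)\,ds .
\end{equation}
Taking $a=0$ gives $\sup_te^{\theta t}M_t(0)\le(1-\Psi_u(\theta))^{-1}\sup_te^{\theta t}S(t)$. Substituting this in \eqref{eq:mean} proves (i). For a small $\theta_0\in(0,\mu_\infty)$, the same argument and \eqref{eq:unif} give $\|M_t\|_\infty\le Ce^{-\theta_0t}$.

Next, $M_t(0)\le CM_t(a)$ uniformly in $a$ and $t$. For $t\le2$ this follows from $M_t(a)\ge S_a(2)$. For $t>2$, keep only $s\in[1,2]$ in \eqref{eq:mean} and use $M_t(0)\le\|M_s\|_\infty M_{t-s}(0)$.

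Fix $t$ and consider the martingale $Y_s=\langle\eta_s,M_{t-s}\rangle$, $s\le t$, which runs from $Y_0=\E_\eta Z_t$ to $Y_t=Z_t$. It has finite variation, because $s\mapsto M_{t-s}(a+s)$ is Lipschitz by \eqref{eq:mean}. The death or removal of an individual of age $a$ changes $Y$ by at most $C(1+\xi)M_{t-s}(a)$. The Burkholder--Davis--Gundy inequality and $\alpha/2\le1$ give
\[
\E|Y_t-Y_0|^\alpha\le C\,\E\sum_{s\le t}|\Delta Y_s|^\alpha
\le C\int_0^t\|M_{t-s}\|_\infty^{\alpha-1}\,\E Y_s\,ds\le CY_0 .
\]
As $Y_0\le CZ(\eta)$, we obtain $\E_\eta Z_t^\alpha\le C_\eta\E_\eta Z_t$ for all $t$. H\"older's inequality now gives $\E_\eta[Z_t\one_B]\le(C_\eta\E_\eta Z_t)^{1/\alpha}\PP_\eta(B)^{1-1/\alpha}$, which proves (ii).
\end{proof}

We can now say when an input has an attractive equilibrium. The answer does not involve $\Lambda$. For $\Theta(u)>1$, let $\zeta(u)$ be the infimum of $\sigma(u)$ and of the real parts of the complex roots $z\ne\lambda_0(u)$ of $\Psi_u(z)=1$ in $\{\operatorname{Re}z<\sigma(u)\}$. Put
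\[
\gamma_u=\min\big\{(\alpha-1)\lambda_0(u),\ \zeta(u)-\lambda_0(u)\big\}.
\]

\begin{theorem}[Attractive inputs]\label{thm:threshold}
Assume {\rm(A1), (A2)}, and let $u$ be subcritical. Then $u\in\Ua$ if and only if $\Theta(u)>1$. More precisely:
\begin{itemize}
\item[(i)] If $\Theta(u)>1$, then $\gamma_u>0$ and \eqref{eq:attr} holds for every $\gamma<\gamma_u$. The limit is quasi-stationary, with decay rate $\nu_Y(u)(\kappa_u)=\lambda_0(u)$.
\item[(ii)] If $\Theta(u)\le1$, there is no $\eta\in E$ from which the conditioned laws converge exponentially fast in total variation.
\item[(iii)] If $\Theta(u)<1$, there is no $\eta\in E$ from which they converge weakly to a probability measure on $E$.
\end{itemize}
\end{theorem}
\begin{proof}
In Steps 1--3 we suppose $\Theta(u)>1$ and write $\lambda=\lambda_0(u)>0$.

\emph{Step 1: the renewal density.} This step is classical \cite{stone}; we include it to keep track of the rate. The probability density $\chi_0$ has transform $\hat\chi(z)=\int e^{zs}\chi_0(s)\,ds=\Psi_u(\lambda+z)$, analytic for $\operatorname{Re}z<\sigma(u)-\lambda$. On each closed vertical strip in this region, $\hat\chi(z)\to0$ uniformly as $|\operatorname{Im}z|\to\infty$, so $1-\hat\chi$ has finitely many zeros there. Also $|\hat\chi(z)|<1$ for $\operatorname{Re}z\le0$, $z\ne0$. Hence $\gamma_u>0$.

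Fix $0<\gamma<\gamma'<\gamma_u$ and set
\[
\omega(a)=\sup_{s\ge0}e^{(\lambda+\gamma')s}S_a(s)\in[1,\infty).
\]
Then $\chi_a(s)\le C\omega(a)e^{-\gamma's}$ and $v\le C\omega$. Let $r=\sum_{n\ge1}\chi_0^{*n}$. On $\operatorname{Re}z=-1$, the transform of $r-\chi_0$ is $\hat\chi^2/(1-\hat\chi)$. By Plancherel's theorem this function is integrable on that line and on $\operatorname{Re}z=\gamma$. Its only pole between them is the simple pole at $0$. Inverting and shifting the contour gives
\begin{equation}\label{eq:ren}
r(t)=r_\infty+O(e^{-\gamma t}),\qquad r_\infty=1/\hat\chi'(0)>0 .
\end{equation}

\emph{Step 2: linearisation.} Let $F$ be measurable with $|F|\le1$; the constants below do not depend on $F$. Start from $\eta=\sum_i\delta_{a_i}$. Let $n_t$ be the number of ancestors whose family is alive at time $t$, and let $x=\E n_t\le Ch(\eta)e^{-\lambda t}$. When $n_t\le1$, $F(\eta_t)$ is the sum of the values of $F$ on the separate families. By independence, $\E[n_t(n_t-1)]\le x^2$. Therefore
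\begin{equation}\label{eq:lin}
\Big|P_tF(\eta)-\sum_iP_tF(\delta_{a_i})\Big|\le2\E[n_t\one_{n_t\ge2}]\le2\min(x,x^2)\le Ch(\eta)^\alpha e^{-\alpha\lambda t}.
\end{equation}
Put $f_a(t)=e^{\lambda t}P_tF(\delta_a)$. Conditioning on the first event gives
\[
f_a(t)=e^{\lambda t}S_a(t)F(\delta_{a+t})+\frac1m\int_0^t\chi_a(s)\sum_np_ne^{\lambda(t-s)}P_{t-s}F(n\delta_0)\,ds .
\]
Apply \eqref{eq:lin} to $n\delta_0$, and use (A2) and $\gamma'<(\alpha-1)\lambda$. We obtain
\begin{equation}\label{eq:fa}
f_a=\chi_a*f_0+\epsilon_a,\qquad|\epsilon_a(t)|\le C\omega(a)e^{-\gamma't}.
\end{equation}

\emph{Step 3: proof of (i).} For $a=0$, \eqref{eq:fa} gives $f_0=\epsilon_0+r*\epsilon_0$. By \eqref{eq:ren}, $f_0(t)$ converges at rate $e^{-\gamma t}$, uniformly in $F$. Thus $e^{\lambda t}P_t(\delta_0,\cdot)$ converges in total variation to a finite measure $\pi$ on $E$. Then \eqref{eq:fa} gives $f_a(t)=v(a)\pi(F)+O(\omega(a)e^{-\gamma t})$, and \eqref{eq:lin} gives
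\begin{equation}\label{eq:exp}
\big|e^{\lambda t}P_tF(\eta)-h(\eta)\pi(F)\big|\le C\langle\eta,\omega\rangle^\alpha e^{-\gamma t}.
\end{equation}

To see that $\pi\ne0$, let $\phi(t)=e^{\lambda t}S(t)$. By \eqref{eq:mean} and \eqref{eq:ren},
\[
e^{\lambda t}M_t(0)=(\phi+r*\phi)(t)\longrightarrow r_\infty\int_0^\infty\phi>0 .
\]
Lemma~\ref{lem:mean}(ii) with $B=\{\tau>t\}$ then shows $\pi(E)>0$. Set $\nu_Y=\pi/\pi(E)$. Applying \eqref{eq:exp} to $F$ and to $\one_E$ and dividing proves \eqref{eq:attr}. Applying it to $P_sF$ gives $\nu_YP_s=e^{-\lambda s}\nu_Y$. Finally, integrating $1-P_t\one_E=\int_0^tP_s\kappa_u\,ds$ against $\nu_Y$ gives $\nu_Y(\kappa_u)=\lambda$.

\emph{Step 4: proof of (ii).} Let $a$ be an age present in $\eta$, and let $A_t$ be the set of configurations with an atom at $a+t$. Then $\PP_\eta(\eta_t\in A_t)\ge S_a(t)$. By Fubini's theorem, any probability measure on $E$ gives $A_t$ mass zero for almost every $t$. Convergence at rate $\gamma>0$ would therefore imply
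\[
S_a(t)\le Ce^{-\gamma t}\,\PP_\eta(\tau>t)\qquad\text{for almost every }t .
\]
Since $\Theta(u)\le1$, Lemma~\ref{lem:mean}(i) applies to every $\theta<\sigma(u)$. By continuity, $S_a(t)=O(e^{-(\gamma+\theta)t})$, so $\sigma(u)\ge\gamma+\theta$. This is false for $\theta$ close to $\sigma(u)$.

\emph{Step 5: proof of (iii).} Write $\sigma=\sigma(u)$. Since $\Theta(u)<\infty$ and $\mu_\infty>0$, the integral $\int e^{\sigma s}S(s)\,ds$ is finite. Choose $\epsilon\in(0,\frac12)$ such that the kernel $j=m(\mu+2\epsilon\mu^*)S$ satisfies $\int_0^\infty e^{\sigma s}j(s)\,ds<1$. We claim that, for every $a_1>0$,
\begin{equation}\label{eq:old}
\E_\eta\,\eta_t([a_1,\infty))\ge\epsilon\,\E_\eta Z_t\qquad\text{for arbitrarily large }t .
\end{equation}

Suppose not. Let $b(t)=m\E_\eta\langle\eta_t,\mu\rangle$ be the mean birth rate. For $t>a_1$, the mean measure of $\eta_t$ has density $s\mapsto b(t-s)S(s)$ on $[0,a_1)$. For all large $t$, its mass on $[a_1,\infty)$ is at most $2\epsilon$ times its mass on $[0,a_1)$. Hence
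\[
b(t)\le\int_0^{a_1}j(s)\,b(t-s)\,ds\qquad\text{for all large }t .
\]
The range of integration is bounded, so $\int_0^{a_1}e^{\theta s}j(s)\,ds<1$ for some $\theta>\sigma$. Taking running suprema shows that $e^{\theta t}b(t)$ is bounded. But $b(t)\ge m\mu(a+t)S_a(t)$, with $a$ as in Step 4. This forces $\sigma\ge\theta$, a contradiction.

By \eqref{eq:old}, Lemma~\ref{lem:mean}(ii) and $\E_\eta Z_t\ge\PP_\eta(\tau>t)$,
\[
\limsup_{t\to\infty}\PP_\eta\big(\eta_t([a_1,\infty))\ge1\mid\tau>t\big)\ge\epsilon',
\]
where $\epsilon'>0$ does not depend on $a_1$. The sets $\{\eta':\eta'([a_1,\infty))\ge1\}$ are closed and decrease to the empty set as $a_1\to\infty$. The portmanteau theorem excludes a weak limit.
\end{proof}

We turn to certificates. Besides the barrier, there is a second obstruction, which comes from the tail of the offspring law. The next theorem shows that, for subcritical inputs, there are no others.

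\begin{theorem}[Certifiable inputs]\label{thm:cert}
Assume {\rm(A1)}. An input $u$ belongs to $\Uc$ if and only if
\begin{equation}\label{eq:cert}
K_u<\Lambda,\qquad\lambda_0(u)>0,\qquad K_u<\alpha^\star\lambda_0(u).
\end{equation}
In particular $\Uc\subseteq\Ua$, and $\Uc=\mathcal U$ under {\rm(H)}.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:v}, the first condition makes $u$ regular, with $\lambda_0(u)\le K_u<\mu_\infty$. Write $\lambda_0=\lambda_0(u)$.

\emph{Sufficiency.} We adapt the additive construction of \cite[Lem.~3.1]{agz}; for Galton--Watson processes the corresponding sufficient moment condition is in \cite[Prop.~3.3]{cv}. Choose $\beta\in(K_u/\lambda_0,\alpha^\star)$, so that $\beta>1$, and then $\lambda_1$ with $K_u<\lambda_1<\min(\Lambda,\beta\lambda_0)$. Let
\[
V=V_1+V_2,\qquad V_1=h^\beta\one_{\{Z\ge2\}},\qquad V_2(\eta)=\int a\,\eta(da).
\]
The indicator makes $W(a)=a$ smooth, although $u$ is only measurable. Sizes and ages are bounded on the sublevel sets of $V$, and $B_V\le\E\xi^\beta<\infty$. The function $V$ is locally Lipschitz along ageing and its mean absolute jumps are locally bounded, so it lies in the extended domain.

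On $\{Z\ge2\}$ we have $\LL_{X_u}V_1\le\LL_uh^\beta$. On singletons, $\LL_{X_u}V_1\le\mu^*\E\xi^\beta$. Since $(1-p_0)\mu(a)\ge\lambda_1$ for large $a$,
\[
\LL_{X_u}V_2(\eta)\le Z(\eta)-(1-p_0)\int a\mu(a)\,\eta(da)\le-\lambda_1V_2(\eta)+CZ(\eta).
\]
Together with \eqref{eq:drift}, this gives
\[
\LL_{X_u}V+\lambda_1V\le-(\beta\lambda_0-\lambda_1)V_1+Ch^{\max(1,\beta-1)} .
\]
The right side is bounded above on $E$, so $V$ is a certificate.

\emph{Necessity.} Suppose $u$ has a certificate. Fact~\ref{fact:barrier} gives $K_u<\Lambda$. Let $\max(\lambda_0,0)<\theta<\mu_\infty$, so that $1<\Psi_u(\theta)<\infty$. By truncating and thinning $\xi$, we obtain a bounded offspring variable $\xi'\le\xi$ with mean $m/\Psi_u(\theta)$. The resulting subpopulation is subcritical, with decay rate $\theta$. Applying \eqref{eq:exp} to it, we find $c_\theta>0$ such that the original population satisfies
\[
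\PP_{\delta_0}(\tau>t)\ge c_\theta e^{-\theta t},\qquad t\ge0 .
\]

Fix $\lambda\in(K_u,\lambda_1)$. Sizes are bounded on sublevel sets, so there is an integer $J\ge2$ such that $V\ge1$ and $\LL_{X_u}V\le-\lambda V$ on $\{Z\ge J\}$. Start from $n\delta_0$ with $n\ge J$, and let $T$ be the first time the size falls below $J$. Up to $T$, the processes $X_u$ and $\eta$ coincide, and $e^{\lambda(t\wedge T)}V(\eta_{t\wedge T})$ is a non-negative supermartingale. If $J$ of the $n$ families survive to time $t$, then $T>t$. Hence
\begin{equation}\label{eq:bin}
V(n\delta_0)\ge e^{\lambda t}\,\PP\big(\mathrm{Bin}(n,c_\theta e^{-\theta t})\ge J\big),\qquad t\ge0 .
\end{equation}

First take $n=J$ and let $t\to\infty$. This gives $\lambda\le J\theta$. If $\lambda_0\le0$ we could let $\theta\downarrow0$, which is impossible as $\lambda>0$. So $\lambda_0>0$.

Next take $n$ large, and choose $t$ so that $nc_\theta e^{-\theta t}=4J$. By Chebyshev's inequality, the probability in \eqref{eq:bin} is at least $\frac12$. Thus $V(n\delta_0)\ge\frac12(c_\theta n/(4J))^{\lambda/\theta}$, and $B_V<\infty$ forces $\E\xi^{\lambda/\theta}<\infty$. Letting $\theta\downarrow\lambda_0$ gives $\alpha^\star\lambda_0\ge\lambda>K_u$.

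\emph{Last assertions.} Since $\lambda_0\le K_u$, condition \eqref{eq:cert} implies $\alpha^\star>1$, so Theorem~\ref{thm:threshold} gives $u\in\Ua$. Under (H), every $u\in\mathcal U$ has $\lambda_0(u)\ge\lambda_0(0)>0$, hence $\alpha^\star\lambda_0(u)>\Lambda>K_u$.
\end{proof}

The two characterisations give both reachable sets.

\begin{theorem}[Reachable decay rates]\label{thm:reach}
Assume {\rm(A1)}.
\begin{itemize}
\item[(i)] The certifiable rates are
\begin{equation}\label{eq:Rc}
\Rc=\big\{\lambda>0:\ \Psi_0(\lambda)\ge1,\ \ \max(p_0\mu^*,\lambda-\nu^\star)<\min(\Lambda,\alpha^\star\lambda)\big\}.
\end{equation}
\item[(ii)] Assume also {\rm(A2)}. Then $\Ra$ consists of the half-line $\{\lambda>0:\Psi_0(\lambda)>1\}$, together with the point $\lambda_0(0)$ if $0\in\Ua$. Each rate in the half-line is produced by a regular input of the form $c\one_{[d,\infty)}$.
\end{itemize}
Under {\rm(H)}, these sets are $\Rc=[\lambda_0(0),\Lambda+\nu^\star)$ and $\Ra=[\lambda_0(0),\infty)$.
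\end{theorem}
\begin{proof}
(i) Put $K(\lambda)=\max(p_0\mu^*,\lambda-\nu^\star)$. Let $u\in\Uc$ have rate $\lambda$. Then $\Psi_0(\lambda)\ge\Psi_u(\lambda)=1$, and $K(\lambda)\le K_u$ by \eqref{eq:K}. So \eqref{eq:cert} places $\lambda$ in the right side of \eqref{eq:Rc}.

Conversely, let $\lambda$ belong to that set, and put $\bar u=K(\lambda)-p_0\mu\ge0$. Since $\lambda\le K(\lambda)<\mu_\infty$, the map $s\mapsto\Psi_{s\bar u}(\lambda)$ is finite and continuous on $[0,1]$. It is at least $1$ at $s=0$. It is at most $1$ at $s=1$, by \eqref{eq:nustar} and $\lambda-K(\lambda)\le\nu^\star$. Hence some $u=s\bar u$ has rate $\lambda$. As $K_u\le K(\lambda)$, this input satisfies \eqref{eq:cert}.

(ii) If $u\in\Ua$ has rate $\lambda$, then $\lambda>0$ and $\Psi_0(\lambda)\ge1$. Equality forces $u=0$ almost everywhere.

Conversely, let $\lambda>0$ with $\Psi_0(\lambda)>1$. Choose $c>\lambda$ so large that $\Psi_0(\lambda-c)<1$, and let $u_d=c\one_{[d,\infty)}$. The function
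\[
d\longmapsto\Psi_{u_d}(\lambda)=m\int_0^\infty e^{\lambda a-c(a-d)_+}\mu(a)\bar G(a)\,da
\]
is finite and continuous on $\R_+$, and it increases from $\Psi_0(\lambda-c)$ to $\Psi_0(\lambda)$. It therefore equals $1$ at some $d$. That input is subcritical because $\lambda>0$, and regular because $\lambda<c<q_\infty(u_d)$. Theorem~\ref{thm:threshold} gives $u_d\in\Ua$.

Under (H), the condition $\Psi_0(\lambda)\ge1$ means $\lambda\ge\lambda_0(0)$, and it implies $\alpha^\star\lambda>\Lambda>p_0\mu^*$. Also $0\in\Ua$. The last assertion follows.
\end{proof}

\begin{remark}[Comparison with Fact~\ref{fact:sup}]
Assume the hypotheses of Fact~\ref{fact:sup}. By \eqref{eq:Rc}, if $\alpha^\star(\Lambda+\nu^\star)>\Lambda$, then $\Lambda+\nu^\star$ is the supremum over the certifiable inputs themselves. Otherwise no input is certifiable: for $0<\lambda<\Lambda+\nu^\star$ we then have $(\alpha^\star-1)\lambda\le-\nu^\star$. In both cases, as soon as $\alpha^\star>1$, the ceiling does not limit the attractive equilibria.
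\end{remark}

\section{Constant, proportional and finite-effort actuators}
It is asked in \cite[Rem.~2]{az} whether the Yaglom limit persists under proportional removal $u=c\mu$ once the certificate is lost. The answer depends on the hazard.

\begin{corollary}[Persistence of the equilibrium]\label{cor:families}
Assume {\rm(A1), (A2)}.
\begin{itemize}
\item[(i)] If $p_0\mu^*<\mu_\infty$, every constant input $c\ge0$ is regular, with rate $\lambda_0(0)+c$.
\item[(ii)] If $\mu^*=\mu_\infty$, every input $c\mu$ is regular. It belongs to $\Ua$ whenever $c>m-1$, and $\lambda_0(c\mu)\to\infty$ as $c\to\infty$.
\item[(iii)] There is a plant satisfying {\rm(H)} for which $c\mu$ has no Yaglom limit on $E$ for any $c\ge19$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) The zero input is regular by Lemma~\ref{lem:v}. Adding $c$ shifts $\lambda_0$, $q_\infty$ and $\sigma$ by $c$.

(ii) Here $\mu\le\mu_\infty$ and $\mu(a)\to\mu_\infty$, so $q_\infty(c\mu)=\sigma(c\mu)=(1+c)\mu_\infty$. Thus $e^{\sigma(c\mu)a}S(a)\ge1$ and $\Theta(c\mu)=\infty$. Moreover $\Psi_{c\mu}(0)=m/(1+c)$. For fixed $\lambda$, dominated convergence gives $\Psi_{c\mu}(\lambda)\to0$ as $c\to\infty$.

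(iii) Take $\mu(a)=1+\frac1{10(1+a)}$ and Poisson offspring of mean $0.9$. Then $p_0\mu^*<0.45$, $\Lambda>0.59$ and $\alpha^\star=\infty$, so (H) holds. With $s=(1+c)/10\ge2$, we have $S(a)=e^{-(1+c)a}(1+a)^{-s}$, and
\[
\Theta(c\mu)=0.9\Big(\frac1{s-1}+\frac1{10s}\Big)\le0.945 .
\]
Apply Theorem~\ref{thm:threshold}(iii).
\end{proof}

A ceiling independent of any certificate does appear when the total effort $\int u$ is limited, a constraint proposed in the conclusion of \cite{az}.

\begin{corollary}[Finite effort]\label{cor:effort}
Assume {\rm(A1), (A2)}, and let $0<B<\infty$. The rates of the inputs $u\in\Ua$ with $\int_0^\infty u\le B$ form the set
\[
\{\lambda\in(0,\sigma(0)):1\le\Psi_0(\lambda)<e^B\}.
\]
\end{corollary}
\begin{proof}
Such an input has $\sigma(u)=\sigma(0)$, and $e^{-B}\Psi_0<\Psi_u\le\Psi_0$ below $\sigma(0)$. The first inequality is strict because $\int_0^au<B$ for small $a$. This gives one inclusion.

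For the other, take $\lambda$ in the stated set and $u=(b/\epsilon)\one_{[0,\epsilon]}$. For $b=B$ and small $\epsilon$ we have $\Psi_u(\lambda)<1$, while $\Psi_u(\lambda)\ge1$ for $b=0$. Some $b\in[0,B]$ gives $\Psi_u(\lambda)=1$, and Theorem~\ref{thm:threshold} applies.
\end{proof}

\section{Output feedback with the particle system in the loop}
In \cite{az} the certificate also serves to justify the sensor. We now show that feedback from the particle system works without it.

\subsection{The projected integral law}
Fix an input shape $w$, not almost everywhere zero, and an interval $I=[c_-,c_+]$ with $0\le c_-<c_+<\infty$. We assume:
\begin{itemize}
\item[(A3)] $cw$ is subcritical and regular for every $c\in I$.
\end{itemize}
Write $\lambda(c)=\lambda_0(cw)$. The target is $\lambda^\star=\lambda(c^\star)$ with $c^\star\in(c_-,c_+)$; the controller does not use $c^\star$.

There are $N\ge2$ particles $\eta^1_t,\dots,\eta^N_t\in E$, each evolving under the input $c_tw$ with its own noise. A particle that dies out is replaced at once by a copy of one of the other $N-1$, chosen uniformly. The gain follows the law proposed in \cite{az}, driven here by the running particle system:
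\begin{equation}\label{eq:law}
\dot c_t=k\,\Pi_I\big(c_t,\lambda^\star-\hat y_t\big),\qquad
\hat y_t=\frac1N\sum_{i=1}^N\kappa_{c_tw}(\eta^i_t),\qquad c_0\in I .
\end{equation}
Here $\Pi_I(c,x)=x$, except that it vanishes when $c$ is an endpoint and $x$ points out of $I$. Between jumps, \eqref{eq:law} is a reflected scalar equation, affine in $c$ with bounded measurable coefficients, so it has a unique solution. The rebirth rate is bounded and $m<\infty$, so the system does not explode. Note that $|\dot c_t|\le Ck$.

The plant is a further population, with independent noise, which starts from a law $\varrho_0$ on $E$ and receives the input $c_tw$. Let $\varrho_t$ be its law at time $t$, given the gain path and conditioned on survival to time $t$.

\begin{theorem}[Closed-loop placement]\label{thm:loop}
Assume {\rm(A1)--(A3)}. Suppose that $\varrho_0(Z^\alpha)<\infty$ and that each particle starts with at most $n_0$ individuals. Then $\ell=\min_I\lambda'$ is positive, and there is a constant $C$ such that, for all $N\ge2$, $k>0$ and $t\ge0$,
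\begin{equation}\label{eq:loop}
\E\big|\lambda(c_t)-\lambda^\star\big|+\E\big\|\varrho_t-\nu_Y(c^\star w)\big\|_{\TV}
\le C\big(e^{-k\ell t}+k+N^{1-\alpha}\big).
\end{equation}
Under {\rm(A1)} and {\rm(A2)}, suitable $w$, $I$ and $c^\star$ exist for every $\lambda^\star>0$ with $\Psi_0(\lambda^\star)>1$.
\end{theorem}

By Corollary~\ref{cor:families}, under (H) one may take $w=1$ and any interval $[0,c_+]$. If also $\mu^*=\mu_\infty$, one may take $w=\mu$ and any interval $[0,c_+]$.

\subsection{Three estimates}
Throughout this subsection the hypotheses of Theorem~\ref{thm:loop} hold, and constants do not depend on $N$, $k$ or $t$. Let $v_c$ and $h_c$ be the functions of Lemma~\ref{lem:v} for the input $cw$.

\begin{lemma}[Dependence on the gain]\label{lem:smooth}
The function $\lambda(\cdot)$ is $C^1$ on $I$, with $\lambda'>0$. Uniformly in $c\in I$ and in the age, $0<v_-\le v_c\le v_+<\infty$ and $|\partial_cv_c|\le C$. Consequently, uniformly in $c\in I$,
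\begin{equation}\label{eq:fam}
|\partial_ch_c|\le Ch_c,\qquad\LL_{cw}h_c=-\lambda(c)h_c,\qquad\LL_{cw}h_c^\alpha\le-\alpha\lambda(c)h_c^\alpha+Ch_c .
\end{equation}
\end{lemma}
\begin{proof}
Fix $\bar c\in I$ and $\theta\in(\lambda(\bar c),q_\infty(\bar cw))$. By \eqref{eq:unif}, the survival function for the input $cw$ satisfies $S_a(s)\le C\exp(-\theta s+\|w\|_\infty|c-\bar c|s)$. Differentiating $me^{\lambda s}\mu(a+s)S_a(s)$ in $c$ or $\lambda$ multiplies it by $O(s)$. Its integral over $s$ is therefore $C^1$ near $(\bar c,\lambda(\bar c))$, with bounds uniform in $a$.

For $a=0$ this integral is $\Psi_{cw}(\lambda)$, and $\partial_c\Psi<0<\partial_\lambda\Psi$. The implicit function theorem and compactness of $I$ give the assertions on $\lambda$ and the upper bounds. The proofs of $\inf v>0$ and of \eqref{eq:drift} are then uniform in $c$.
\end{proof}

For the particle system, set
\[
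x_i=h_{c_t}(\eta^i_t),\qquad H=\sum_ix_i,\qquad Q=\sum_ix_i^\alpha,\qquad R=\frac QH,\qquad L=\log\frac H{Nv_-}\ge0 .
\]
A ratio like $R$, with $\alpha=2$, was used in \cite{afgj} for Galton--Watson particles with exponential moments. Its advantage over the additive function of \cite{cv,agz} is that rebirths do not increase it on average, however large the killing rate is.

\begin{lemma}[Output identity]\label{lem:output}
For $k$ small and $N$ large, $\sup_t\E L_t\le C$ and
\begin{equation}\label{eq:L}
dL_t=\big(\hat y_t-\lambda(c_t)+\rho_t\big)\,dt+d\mathcal M_t,\qquad\E|\rho_t|\le C(k+N^{1-\alpha}).
\end{equation}
Here $\mathcal M$ is a local martingale of finite variation. For every bounded deterministic Borel function $f$,
\begin{equation}\label{eq:M}
\E\Big|\int_0^tf\,d\mathcal M\Big|^\alpha\le CN^{1-\alpha}\int_0^t|f(s)|^\alpha\,ds .
\end{equation}
\end{lemma}
\begin{proof}
Take $N\ge2v_+/v_-$, so that $H\ge Nv_-\ge2v_+$. We split each jump into a death or removal inside one particle, followed by a rebirth if that particle is now empty.

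\emph{Step 1: rebirths do not increase $R$ on average.} Suppose particle $i$ has been emptied. Let $H',Q',R'$ be computed from the remaining particles, and put $\bar x=(R')^{1/(\alpha-1)}$. Adding a copy of particle $j$ changes the ratio by
\[
\frac{x_j^\alpha-R'x_j}{H'+x_j}\le\frac{x_j^\alpha-R'x_j}{H'+\bar x},
\]
since the numerator has the sign of $x_j-\bar x$. The numerators sum over $j\ne i$ to $Q'-R'H'=0$.

\emph{Step 2: a bound on $\E R_t$.} A death or removal changes some $x_i$ by $y\ge-v_+\ge-H/2$, with $\E|y|^\alpha\le C$. These events have total rate at most $CH$. Put $\Delta=(x_i+y)^\alpha-x_i^\alpha$, so that $y\Delta\ge0$. The change of $R$ is
\[
\frac{\Delta-Ry}{H+y}=\frac{\Delta-Ry}H+\frac{Ry^2-y\Delta}{H(H+y)}\le\frac{\Delta-Ry}H+2R\Big|\frac yH\Big|^\alpha,
\]
where we used $s^2/(1+s)\le2|s|^\alpha$ for $s\ge-\frac12$. The last term contributes at most $CRH^{1-\alpha}\le CRN^{1-\alpha}$ to the drift. By \eqref{eq:fam}, the first term and ageing together contribute
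\[
\frac1H\sum_i\big(\LL_{cw}h_c^\alpha-R\,\LL_{cw}h_c\big)(\eta^i)\le-(\alpha-1)\lambda(c)R+C .
\]
The motion of the gain contributes at most $CkR$. With Step 1, for small $k$ and large $N$, the drift of $R$ is at most $-\frac12(\alpha-1)\lambda(c_-)R+C$. Localisation and Fatou's lemma give $\sup_t\E R_t\le C$. Jensen's inequality gives $(H/N)^{\alpha-1}\le R$, so $\sup_t\E L_t\le C$.

\emph{Step 3: the drift of $L$.} Write $\kappa_i=\kappa_{cw}(\eta^i)$. By \eqref{eq:fam}, the drift of $H$ is
\[
-\lambda(c)H+\sum_i\kappa_i\frac{H-x_i}{N-1}+O(kH)=H\big(\hat y-\lambda(c)+O(k+N^{-1})\big).
\]
A complete jump $\Delta H$ equals $y$ or $y+x_j$, so it is at least $-H/2$. Each particle is copied at rate at most $K_{c_+w}$. Hence the compensator of $\sum|\Delta H/H_-|^\alpha$ has density at most
\[
C(H+Q)H^{-\alpha}\le CRN^{1-\alpha}.
\]
For $s\ge-\frac12$, both $|\log(1+s)-s|$ and $|\log(1+s)|^\alpha$ are at most $C|s|^\alpha$. The first bound and Step 2 give \eqref{eq:L}, with $\mathcal M$ the compensated sum of the jumps of $L$. By the Burkholder--Davis--Gundy inequality and $\alpha/2\le1$, the left side of \eqref{eq:M} is at most $C\,\E\sum_{s\le t}|f(s)\Delta L_s|^\alpha$. The second bound and Step 2 then give \eqref{eq:M}.
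\end{proof}

The last estimate passes from the gain to the conditioned law.

\begin{lemma}[Response of the plant]\label{lem:plant}
There are $k_1,\gamma>0$ such that, for every deterministic $k_1$-Lipschitz gain path $(c_t)$ in $I$,
\[
\|\varrho_t-\nu_Y(c^\star w)\|_{\TV}\le Ce^{-\gamma t}+C\int_0^te^{-\gamma(t-s)}|c_s-c^\star|\,ds .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a moment ratio.} Let $\Gamma_s$ be the unconditioned law of the plant, restricted to $E$. By \eqref{eq:fam} and localisation, $\Gamma_s(Z^\alpha)$ is locally bounded. The jump rates times the mean absolute jumps of $h_c^\alpha$ sum to at most $CZ^\alpha$. Dynkin's formula therefore applies to $A_1(s)=\Gamma_s(h_{c_s})$ and $A_2(s)=\Gamma_s(h_{c_s}^\alpha)$, and gives
\[
A_1'\ge-(\lambda(c_s)+Ck_1)A_1,\qquad A_2'\le-(\alpha\lambda(c_s)-Ck_1)A_2+CA_1 .
\]
Thus $(A_2/A_1)'\le-[(\alpha-1)\lambda(c_-)-2Ck_1]A_2/A_1+C$. For small $k_1$ we obtain
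\begin{equation}\label{eq:ratio}
\Gamma_s(Z^\alpha)\le C\,\Gamma_s(Z),\qquad s\ge0 .
\end{equation}

\emph{Step 2: the effect of one removal.} From now on, $P_r$, $h$, $\nu_Y$ and survival probabilities refer to the fixed input $c^\star w$. We have $\LL_{cw}-\LL_{c^\star w}=(c-c^\star)\mathcal B$, where
\[
\mathcal BF(\eta)=\int w(a)\,[F(\eta-\delta_a)-F(\eta)]\,\eta(da).
\]
For $|\varphi|\le1$, put $F=(\varphi-\nu_Y(\varphi))\one_E$ and $F_r=e^{\lambda^\star r}P_rF$. The input is regular, so by \eqref{eq:unif} we may choose $\gamma<\gamma'$ in \eqref{eq:exp} small enough that $\omega$ is bounded. Then $|F_r|\le CZ^\alpha e^{-\gamma r}$.

The function $F$ is additive over two independent subpopulations unless both survive. Hence, by Lemma~\ref{lem:v}(i),
\begin{align*}
|F_r(\eta)-F_r(\eta-\delta_a)|
&\le|F_r(\delta_a)|+6e^{\lambda^\star r}\,\PP_{\delta_a}(\tau>r)\,\PP_{\eta-\delta_a}(\tau>r)\\
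&\le Ce^{-\gamma r}+C\min\{1,Z(\eta)e^{-\lambda^\star r}\}.
\end{align*}
Since $\min(1,x)\le x^{\alpha-1}$ and $\gamma<(\alpha-1)\lambda^\star$, it follows that
\begin{equation}\label{eq:B}
|F_r|+|\mathcal BF_r|\le CZ^\alpha e^{-\gamma r}.
\end{equation}

\emph{Step 3: interpolation.} Fix $t$. By the first-jump decomposition, the bounded function $(s,\eta)\mapsto P_{t-s}F(\eta)$ is absolutely continuous along ageing and solves the backward equation for $\LL_{c^\star w}$. So, for almost every $s\le t$,
\begin{align*}
\tfrac d{ds}\Gamma_s(F_{t-s})&=-\lambda^\star\Gamma_s(F_{t-s})+(c_s-c^\star)\Gamma_s(\mathcal BF_{t-s}),\\
\tfrac d{ds}\Gamma_s(h)&=-\lambda^\star\Gamma_s(h)+(c_s-c^\star)\Gamma_s(\mathcal Bh).
\end{align*}
Let $\psi(s)=\Gamma_s(F_{t-s})/\Gamma_s(h)$. The terms in $\lambda^\star$ cancel in $\psi'$. Using $|\mathcal Bh|\le\|w\|_\infty h$, \eqref{eq:ratio} and \eqref{eq:B}, we get
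\[
|\psi(0)|\le Ce^{-\gamma t},\qquad|\psi'(s)|\le C|c_s-c^\star|e^{-\gamma(t-s)}.
\]
Finally, $\varrho_t(\varphi)-\nu_Y(\varphi)=\psi(t)\varrho_t(h)$, and $\varrho_t(h)^{\alpha-1}\le\varrho_t(h^\alpha)/\varrho_t(h)\le C$ by Jensen's inequality and \eqref{eq:ratio}. Take the supremum over $\varphi$.
\end{proof}

\subsection{Placement error and tuning}
\begin{proof}[Proof of Theorem~\ref{thm:loop}]
Lemma~\ref{lem:smooth} gives $\ell>0$. Put $\varepsilon=k+N^{1-\alpha}$. The left side of \eqref{eq:loop} is bounded, so we may suppose $\varepsilon$ small enough that Lemmas~\ref{lem:output} and~\ref{lem:plant} apply and $k\ell\le\gamma/2$.

\emph{Step 1: cancelling the measured output.} Let $\tilde c_t=c_t-c^\star$. We can write $\lambda(c_t)-\lambda^\star=g_t\tilde c_t$ with $\ell\le g_t\le C$. We can also write \eqref{eq:law} as $\dot c_t=k(\lambda^\star-\hat y_t+b_t)$. The correction $b_t$ is bounded, is positive only when $c_t=c_-$, and is negative only when $c_t=c_+$. Define
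\[
U_t=k\int_0^te^{-k\ell(t-s)}\,d\mathcal M_s,\qquad D_t=U_t-kL_t,\qquad z_t=\tilde c_t-D_t .
\]
By \eqref{eq:M}, $\E|U_t|^\alpha\le Ck^{\alpha-1}N^{1-\alpha}\le C\varepsilon^\alpha$. With Lemma~\ref{lem:output}, this gives
\begin{equation}\label{eq:small}
\E\big(|U_t|+|D_t|+|\rho_t|\big)\le C\varepsilon .
\end{equation}
By \eqref{eq:L}, both $\hat y$ and $\mathcal M$ cancel in $dz$. Thus $z$ is absolutely continuous, with
\[
\dot z=k\big(-gz-gD+\rho+\ell U+b\big).
\]

\emph{Step 2: the projection.} Let $d_0=\min(c^\star-c_-,c_+-c^\star)>0$. Suppose $bz>0$. Then $c$ is an endpoint of $I$, and $\tilde c$ has the sign opposite to that of $b$, hence to that of $z$. It follows that $|D|=|\tilde c-z|\ge d_0$. So in all cases $b\operatorname{sgn}z\le C|D|$, and almost everywhere
\[
\tfrac d{dt}|z|\le-k\ell|z|+Ck\big(|U|+|D|+|\rho|\big).
\]

\emph{Step 3: conclusion.} Integrate this inequality and use \eqref{eq:small}. We obtain
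\[
\E|c_t-c^\star|\le|c_0-c^\star|e^{-k\ell t}+C\varepsilon .
\]
Since $\lambda(\cdot)$ is Lipschitz, this bounds the first term of \eqref{eq:loop}. For the second, apply Lemma~\ref{lem:plant} to each gain path, take expectations, and use $k\ell\le\gamma/2$.

\emph{Step 4: existence of a design.} Let $\lambda^\star>0$ with $\Psi_0(\lambda^\star)>1$. Theorem~\ref{thm:reach}(ii) gives a regular input $c^\star w$ with rate $\lambda^\star$, where $w=\one_{[d,\infty)}$ and $c^\star>0$. If $|c-c^\star|\le\delta$, then
\[
\Psi_{c^\star w}(\theta-\delta)\le\Psi_{cw}(\theta)\le\Psi_{c^\star w}(\theta+\delta).
\]
For small $\delta$, the root therefore persists and moves by at most $\delta$. So does $q_\infty$. Hence (A3) holds on $I=[c^\star-\delta,c^\star+\delta]$ when $\delta$ is small.
\end{proof}

\begin{remark}[Choice of $k$]
For offspring of finite variance, $k=1/N$ gives an error $O(1/N)$ after a time of order $N\log N$. A larger $k$ shortens the transient and enlarges the residual bound. The feedback result of \cite{az} is confined to certifiable proportional gains. It assumes a pathwise bound on the estimation error, uniform in the gain, and it assumes Lipschitz dependence of $\nu_Y$ on the gain in order to place the equilibrium. Theorem~\ref{thm:loop} needs neither assumption.
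\end{remark}

\section{Numerical illustration: the foot-and-mouth model}
We take the calibration used in \cite{az}. Lifetimes are Gamma with shape $2$ and scale $4$ days, and offspring are Poisson with $m=0.8208$. In units of d$^{-1}$, $\mu^*=\mu_\infty=0.25$, $\lambda_0(0)=0.0235$, $\Lambda=0.140$ and $\Lambda+\nu^\star=0.105$. All figures are rounded.

\emph{Certifiable rates.} The proportional inputs certified in \cite{az} give rates up to $0.039$. By Theorem~\ref{thm:reach}, $\Rc=[0.0235,0.105)$.

\emph{Beyond the barrier.} For a constant input $c$, we have $\Psi_c(z)=m/(1-4(z-c))^2$ and $\sigma(c)=c+\frac14$. The only root to the left of $\sigma(c)$ is $\lambda_0=c+(1-\sqrt m)/4$. With $\alpha=2$, this gives $\gamma_u=\min(\lambda_0,\sqrt m/4)$. Table~\ref{tab} shows that the guaranteed contraction rate keeps improving as the barrier is crossed. Each controlled row is a valid target for Theorem~\ref{thm:loop}, with $w=1$ and $I=[0,1]$.

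\begin{table}[h]
\centering
\caption{Constant removal in the calibrated model. Rates are in d$^{-1}$.}\label{tab}
\begin{tabular}{lcccc}
\hline
 & $c$ & $\lambda_0$ & $\gamma_u$ & $1/\lambda_0$ (d)\\
\hline
no removal & $0$ & $0.0235$ & $0.0235$ & $42.6$\\
end of certifiable constant inputs & $0.0300$ & $0.0535$ & $0.0535$ & $18.7$\\
rate equal to $\Lambda+\nu^\star$ & $0.0815$ & $0.1050$ & $0.1050$ & $9.5$\\
rate equal to $\Lambda$ & $0.1165$ & $0.1400$ & $0.1400$ & $7.1$\\
mean removal delay of two days & $0.5000$ & $0.5235$ & $0.2265$ & $1.9$\\
\hline
\end{tabular}
\end{table}

\emph{Supercritical outbreaks.} Keep the lifetime law and let the Poisson mean be $m\ge1$. By \eqref{eq:Rc}, a certifiable input exists exactly when $\Lambda+\nu^\star>0$. By \eqref{eq:nustar}, this reads
\[
m\int_0^\infty x(1+x)^{-p_0}e^{-2(1-p_0)x}\,dx<1,\qquad p_0=e^{-m}.
\]
Since $e^{-p_0x}\le(1+x)^{-p_0}\le1$, the integral lies between $(2-p_0)^{-2}$ and $\frac14(1-p_0)^{-2}$. The condition therefore fails for $m\ge4$. It holds for $1\le m\le3.8$, because $4(1-e^{-m})^2-m$ is concave on that interval and positive at both ends. The threshold computed in \cite{az} for proportional removal is $m\approx1.594$. Without a certificate, Theorem~\ref{thm:reach}(ii) gives every positive rate, for every $m\ge1$.

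\section{Conclusions and prospects}
Under the hypotheses of \cite{az}, the number $\Lambda+\nu^\star$ is the exact supremum of the certifiable decay rates. It does not limit removal itself. Under (A1) and (A2), a subcritical input has an exponentially attractive equilibrium exactly when $\Theta(u)>1$. Such equilibria exist at arbitrarily large decay rates, and integral feedback from the particle system places them.

Three questions remain. (i) At the threshold $\Theta(u)=1$ we exclude exponential convergence, but do not decide when slower convergence occurs. (ii) Theorem~\ref{thm:loop} requires every gain in $I$ to be regular and subcritical. For a supercritical plant, a stabilising lower gain must therefore be known in advance. (iii) The bound \eqref{eq:loop} concerns the placed rate and the conditioned law, not the instantaneous reading $\hat y_t$, and we do not claim that it is sharp. In particular, we have not shown that the error vanishes as $N\to\infty$ at a fixed $k$.

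\end{document}
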